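# A Short Proof of Fast Rumor Spreading with Small Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In rumor spreading, one node of an unknown connected $n$-node graph must inform all the others. A gossip algorithm does so with at most one call per node per round. Dufoulon, Moses and Pandurangan [PODC 2026] considered nodes that know their neighbors' IDs and a polynomial bound on the ID range. They proved that messages of $\operatorname{polylog} n$ bits then suffice, with high probability, for each of two running times:

1. $O(c\log n/\Phi_c)$ rounds for every $c\ge 1$, where $\Phi_c$ is the weak conductance;
2. $\tilde O(D+\sqrt n)$ rounds, where $D$ is the diameter, given a constant-factor upper bound on $n$.

We give short, self-contained proofs of both bounds. They come from one loop: flood the largest ID, add up graph sketches along the flood, remember at most two edges per node, and double the time allowed. No clusters are maintained. As a byproduct, the first algorithm terminates without knowing $c$ or $\Phi_c$, both of which the original requires.

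## 1 Introduction

*Rumor spreading* is the task of delivering a piece of information from one node of a connected graph $G=(V,E)$ to every other node. We write $n=|V|$ and denote the diameter by $D$. In a *gossip* algorithm, no node places more than one call in a round.

The basic example is *uniform gossip*, in which every call goes to an independent, uniformly random neighbor. It finishes in $O(\log n/\Phi)$ rounds on graphs of conductance $\Phi$ [11], but it is slow to cross a bottleneck. Censor-Hillel and Shachnai [3] overcame bottlenecks in $O(c\log n/\Phi_c+c^2)$ rounds, where the *weak conductance* $\Phi_c$ only asks that each node lie in a well-connected set of at least $n/c$ nodes. Later algorithms reached $\tilde O(D)$ rounds on all graphs [2, 13]. These improvements use messages that may hold linearly many IDs.

Dufoulon, Moses and Pandurangan [8] obtained $O(c\log n/\Phi_c)$ rounds, and separately $\tilde O(D+\sqrt n)$ rounds, with polylogarithmic messages. Much of their argument goes into building clusters and controlling their depth as they merge. This suggests a question:

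> Can these bounds be proved without maintaining clusters?

We show that they can, and that one lemma drives both proofs.

### 1.1 Model

We use the GOSSIP-CONGEST model of [8]. The $n\ge2$ nodes have distinct IDs in $[1,N]$, where $N$ is polynomial in $n$. Initially a node knows $N$, its own ID and those of its neighbors. In each synchronous round it may call one neighbor, and the two exchange $\operatorname{polylog} n$ bits. A node answers every call it receives. The rumor fits in one message.

Logarithms are binary. *With high probability* (w.h.p.) means with probability at least $1-N^{-d}$, for any constant $d$ fixed in advance. Other constants may depend on $d$. Thus polynomially many such events hold simultaneously w.h.p.

### 1.2 Our Contributions

**Weak conductance (Section 3).** We prove Theorem 1.1 of [8], without its assumption that the nodes know $c$ and $\Phi_c$.

**Theorem 1.1.** *There is a GOSSIP-CONGEST algorithm, given neither $c$ nor $\Phi_c$, that for every $c\ge1$ spreads the rumor and terminates within $O(c\log n/\Phi_c)$ rounds w.h.p.*

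**Diameter (Section 4).** Two calls to the same procedure, after a short preprocessing, give Theorem 1.2 of [8] under its original assumptions.

**Theorem 1.2.** *There is a GOSSIP-CONGEST algorithm, given a constant-factor upper bound on $n$ but not $D$, that spreads the rumor and terminates within $O((D+\sqrt n)\log^2 n)$ rounds w.h.p.*

Table 1 compares the proofs. We use no result on gossip, sketches or spanners as a black box.

| Ingredient | In [8] | Here |
|---|---|---|
| Use of weak conductance | Sunflower decomposition, and $\lfloor c\rfloor$ phases that build, prune and combine forests | A minimum-degree bound, used only in the analysis |
| Merging for Theorem 1.1 | Super clusters, with a simulation layer, an eccentricity test and re-rooting | One flood, run backwards and forwards again, per phase |
| Merging for Theorem 1.2 | Star sampling and a second, coin-flipping merging algorithm | The same procedure as for Theorem 1.1 |
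| Spanner | Low-diameter decomposition [17] and a cited bound on adjacent clusters | Flooding of random ranks |
| Uniform gossip and sketches | Cited | Proved in Section 2 |

*Table 1. The ingredients of the two proofs.*

### 1.3 Technical Overview

**Weak conductance graphs.** Join two nodes in an auxiliary graph $F$ if they share a set of conductance at least $\Phi_c$. Uniform gossip carries information across any edge of $F$ in $\tau=O(\log n/\Phi_c)$ rounds. Every closed neighborhood of $F$ has at least $k=\lceil n/c\rceil$ nodes. Hence a component with $s$ nodes has diameter below $3s/k$, *and this remains true whatever edges are added to $F$*.

Small components are therefore shallow automatically. A flood of $O(2^i\tau)$ rounds covers any component with fewer than $2^{i+1}k$ nodes, and a sum of sketches then finds an edge leaving it. The smallest component size doubles, and the costs form a geometric series with sum $O(\tau n/k)$.

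The nodes never learn $F$, so two things can go wrong. A flood may fail to cover a large component, which is harmless because that component need not grow yet. A flood may also spill between components and spoil the sum. In that case some node has its flooding parent in another component, so remembering parent edges makes the same progress.

**General graphs.** Around nodes of degree at least about $\sqrt n$, the same argument applies with $k\approx\sqrt n$. Every other edge is replaced by a short path in a subgraph in which each node is responsible for $O(\log n)$ edges.

### 1.4 Related Work and Comparison

The closest work is [8], and we know of no other proof of its theorems. From it we keep sketch-based merging in phases of doubling length, the use of a zero sketch to detect termination, and the plan of combining trees on the high-degree part with a spanner on the rest. The degree split appears earlier in [10, 12], and the use of spanners for gossip in [2]. Recent trade-offs in [14] concern a model without the one-call restriction.

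Our other tools also have precedents.

- Alternating uniform calls with a cyclic list of remembered neighbors comes from [3]. The flood is an echo algorithm [4], and the merging follows Borůvka's scheme.
- The bound on diameter by minimum degree is classical; see [9].
- Graph sketches are due to Ahn, Guha and McGregor [1]. Lemma 2.1 is a standard construction in the style of [15, 16].
- Lemma 2.2 is Giakkoupis's theorem [11], in the form for subsets used in [2]. We follow his plan of pulling from a node of maximum degree and then reversing time (see also [5]), and carry it out with a single potential.
- Lemma 4.1 uses Cohen's least-element lists [6], which were applied to distance estimation in [7], and the alternating argument of Thorup and Zwick [18].

What we add is the analysis through the graph $F$, together with the use of parent edges. These make the cluster machinery unnecessary.

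## 2 Preliminaries

### 2.1 Conductance and Weak Conductance

Let $\operatorname{vol}(U)$ be the sum of the degrees in $G$ of the nodes of $U$. Let $e(U,U')$ count the edges between disjoint sets $U$ and $U'$. Call $S\subseteq V$ *$\varphi$-good* if
$$e(U,S\setminus U)\ \ge\ \varphi\cdot\min\{\operatorname{vol}(U),\operatorname{vol}(S\setminus U)\}\qquad\text{for all }U\subseteq S.$$
The *weak conductance* $\Phi_c$ is the largest $\varphi\le1$ such that every node lies in a $\varphi$-good set of at least $n/c$ nodes. This restates the definition in [8]. The cap at $1$ only settles the degenerate case of singletons. Since $V$ is $n^{-2}$-good, $\Phi_c\ge n^{-2}$.

### 2.2 Graph Sketches

Identify each edge with a number in $[1,N^2]$ that encodes the IDs of its endpoints. Let $\lambda=\lceil\log(2N^2)\rceil$, and fix a prime $q$ whose size is a sufficiently large polynomial in $N$. A *seed* consists of the following independent choices:

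- a uniform nonzero $z\in\mathbb F_q$;
- for each $i=1,\dots,\lambda$, a collection of $\Theta(\log N)$ sets $W=\{e:\text{the first $i$ bits of }\alpha e+\beta\text{ are }0\}$, each with its own uniform $\alpha,\beta\in\mathbb F_{2^\lambda}$.

A set at level $i$ contains each edge with probability $2^{-i}$, pairwise independently. The *sketch* $s(v)$ of a node has one entry for each set $W$:
$$s(v)_W=\sum_{e\in W,\ e\text{ incident to }v}\pm z^e\ \in\mathbb F_q .$$
The sign is $+$ exactly when $v$ is the endpoint of $e$ with the smaller ID. Seeds and sketches have $O(\log^3N)$ bits, and $v$ can compute $s(v)$ from the seed.

Put $s(A)=\sum_{v\in A}s(v)$. The edges inside $A$ cancel in this sum, so only the set $\partial A$ of edges leaving $A$ contributes. We say that $s(A)$ *names* an edge $e$ if one of its entries equals $\pm z^e$.

**Lemma 2.1.** *We have $s(V)=0$. For any fixed $A$ with $\emptyset\ne A\ne V$, w.h.p. $s(A)$ is nonzero, names some edge, and names only edges of $\partial A$.*

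*Proof.* The first claim holds because $\partial V=\emptyset$. For the second, let $m=|\partial A|\ge1$ and choose the level $i$ at which $p=2^{-i}$ satisfies $1/4<mp\le1/2$. A set at this level contains exactly one edge of $\partial A$ with probability at least $m(p-mp^2)\ge1/8$. So w.h.p. some set does. Its entry is nonzero and names that edge.

If $f\notin\partial A$, then $s(A)_W\pm z^f$ is a nonzero polynomial in $z$ of degree at most $N^2$. It vanishes with probability at most $N^2/(q-1)$. Take a union bound over $f$, $W$ and the sign. ∎

### 2.3 Call Rules and Uniform Gossip

A *call rule* tells each node whom to call in each round, possibly at random, regardless of the messages exchanged. A *window* is a set of consecutive rounds. Node $u$ *reaches* $v$ in a window if the edges of some walk from $u$ to $v$ carry calls, in either direction, in strictly increasing rounds of that window.

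Let $F$ be any graph on $V$, not necessarily a subgraph of $G$. A rule has *delay $\tau$ on $F$* if, for every ordered pair $(u,v)$ of neighbors in $F$ and every window of $\tau$ rounds, $u$ reaches $v$ in that window w.h.p.

**Lemma 2.2.** *Let $u,v$ lie in a $\varphi$-good set $S$, where $\varphi>0$. Under uniform gossip, $u$ reaches $v$ in a given window of $2t$ rounds with probability at least $1-2n^3\exp(-\varphi t/3)$.*

*Proof.* Let $w$ have the largest degree among the nodes of $S$. Start from $I=\{w\}$, and in each round add to $I$ all nodes of $S\setminus I$ that call a node of $I$. Then $w$ reaches every node of $I$.

Condition on a value $I\ne S$, and put
$$a=\operatorname{vol}(I),\qquad b=\operatorname{vol}(S\setminus I),\qquad \mu=e(I,S\setminus I).$$
Thus $\varphi\min\{a,b\}\le\mu\le a$. Let $X$ be the volume added in the next round. A node $x\in S\setminus I$ with $\mu_x$ neighbors in $I$ contributes $\deg x$ with probability $\mu_x/\deg x$, independently of the others. As $\deg x\le\deg w\le a$,
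$$\mathbb E X=\mu,\qquad \operatorname{Var}X\le\sum_x\mu_x\deg x\le a\mu .$$
Hence $\mathbb E[X(a+X)]\le3a\mu$, and Cauchy–Schwarz gives
$$\mathbb E\Big[\frac X{a+X}\Big]\ \ge\ \frac{(\mathbb EX)^2}{\mathbb E[X(a+X)]}\ \ge\ \frac{\mu}{3a}.$$
The expected decrease of the potential $b/a$ is therefore
$$\mathbb E\Big[\frac ba-\frac{b-X}{a+X}\Big]=\frac{a+b}{a}\,\mathbb E\Big[\frac X{a+X}\Big]\ \ge\ \frac{\varphi\,(a+b)\min\{a,b\}}{3a^2}\ \ge\ \frac\varphi3\cdot\frac ba .$$

The potential starts below $n$. It is at least $n^{-2}$ while $I\neq S$, and zero afterwards. By Markov's inequality, $w$ reaches all of $S$ in $t$ rounds except with probability $n^3\exp(-\varphi t/3)$.

The rounds are independent and identically distributed. Reversing their order shows that all of $S$ reaches $w$ in $t$ rounds with the same probability. Now go from $u$ to $w$ in the first half of the window, and from $w$ to $v$ in the second. ∎

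## 3 Rumor Spreading in Graphs with Large Weak Conductance

We describe a procedure $\mathrm{Merge}(R)$ for an arbitrary call rule $R$. The algorithm of Theorem 1.1 is this procedure with uniform gossip as $R$.

### 3.1 Algorithm

Each node keeps a list of incident edges, its *links*, which is initially empty. A node that knows the rumor attaches it to every message. Phase $j=1,2,\dots$ has three steps of $2^j$ rounds each.

1. **Flood.** Each node creates a *token* containing its ID and a fresh seed. Tokens are ordered by ID. In odd rounds, the nodes execute the next round of $R$. In even rounds, each node calls along its next link in cyclic order, if it has any. Both ends of a call send their current token, and every node keeps the largest it has seen in this phase.

   A node $v$ that ends with its own token is a *root* and sets $t(v)=0$. Any other node $v$ records the round $t(v)$ in which its final token first arrived, and a neighbor that sent it in that round. This neighbor is its *parent*.

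2. **Gather.** Each node computes its sketch from the seed in its final token. In round $2^j+1-t(v)$, a non-root $v$ calls its parent and sends its own sketch plus all the sums it has accepted. At a root, the corresponding sum is called the *total*.

3. **Announce.** In round $t(v)$, a non-root $v$ calls its parent and obtains the total, if the parent has one.

Sums and totals carry the sender's final token, and are accepted only by a node with the same final token.

At the end of the phase, a node holding the total $0$ terminates. Every other node adds at most two links: the edge to its parent, if it has one, and one incident edge named by its total, if there is one.

### 3.2 Analysis

The *tree* of a root $r$ consists of the nodes whose chain of parents leads to $r$, with every node on the chain ending with $r$'s token. Some nodes may lie in no tree.

If a node and its parent end with the same token, the parent has the smaller value of $t$. So every tree has depth at most $2^j$. Within a tree, children act before their parents in step 2 and after them in step 3. Consequently all nodes of a tree $A$ obtain the total $s(A)$, computed with the root's seed, and nodes in no tree obtain no total. If a tree spans $V$, these two steps also carry the rumor to everyone.

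For the rest of the analysis, assume the following for integers $\tau,k\geq 1$.

> $(\ast)$ The rule $R$ has delay $\tau$ on a graph $F$ whose closed neighborhoods all have at least $k$ nodes, and $\log N\le\tau\le\operatorname{poly}(N)$.

After increasing $\tau$ by a constant factor, we may assume $\tau\ge2\log(24\tau n)$. Put
$$j_0=\lceil\log(12\tau)\rceil,\qquad J=j_0+\lfloor\log(n/k)\rfloor .$$
Then $2^J\le24\tau n/k$. In particular, no node has more than $2J\le\tau$ links during the first $J$ phases. W.h.p., two properties hold throughout these phases.

- **(a)** In every window of $\tau$ rounds of $R$, every node reaches all its neighbors in $F$. This is a union bound over polynomially many windows and pairs.
- **(b)** The conclusion of Lemma 2.1 holds for every tree. Indeed, the trees of a phase are determined by the IDs, the calls of $R$ and the earlier links, so they are independent of that phase's seeds.

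Fix an execution satisfying (a) and (b). By (b), a node terminates in these phases only if a tree spans $V$. In that case all nodes know the rumor and terminate together.

Let $F_j$ be the union of $F$ and all links present at the start of phase $j$.

**Lemma 3.1.** *Suppose that phase $j\le J$ is executed, and let $K$ be a component of $F_j$ with $6\tau|K|/k\le2^j$. If $K\ne V$, some edge leaving $K$ becomes a link in this phase. If $K=V$, the algorithm terminates in this phase.*

*Proof.* On a shortest path in $F_j[K]$, the nodes at positions $0,3,6,\dots$ have disjoint closed neighborhoods, each with at least $k$ nodes. So $F_j[K]$ has diameter less than $3|K|/k$. In any $2\tau$ consecutive rounds of the flood, every node reaches its neighbors in $F_j$: the odd rounds serve $F$ by (a), and the even rounds use every link. Hence each node of $K$ reaches all of $K$ during the flood.

Parent edges become links, so we are done if one of them has exactly one endpoint in $K$. Assume that none does.

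Let $x$ be the largest token held in $K$ during the flood, and let $r$ be a node of $K$ that holds it earliest. Then $x$ is the final token of $r$. A parent of $r$ would have held $x$ earlier, and so would lie outside $K$. Thus $r$ is a root.

Since $r$ reaches all of $K$, every node of $K$ ends with $x$. A chain of parents starting in $K$ stays in $K$ and decreases $t$, so it ends at $r$. No chain enters $K$ from outside. The tree of $r$ is therefore exactly $K$, and every node of $K$ obtains $s(K)$.

If $K=V$, this total is $0$. Otherwise, by (b), it names some edge and all named edges leave $K$. An endpoint in $K$ of a named edge then adds such a link. ∎

**Lemma 3.2.** *Under $(\ast)$, w.h.p. all nodes running $\mathrm{Merge}(R)$ learn the rumor and terminate together within $O(\tau n/k)$ rounds. Their last parent edges form a spanning tree of depth $O(\tau n/k)$.*

*Proof.* We show by induction on $i\le J-j_0+1$ that, if phase $j_0+i$ is reached, every component of $F_{j_0+i}$ has at least $2^ik$ nodes. For $i=0$ this follows from $(\ast)$.

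Assume the claim for some $i\le J-j_0$. A component $K$ with fewer than $2^{i+1}k$ nodes satisfies
$$6\tau|K|/k<12\tau\cdot2^i\le2^{j_0+i}.$$
By Lemma 3.1, either the algorithm terminates or $K$ is joined to another component. Both components have at least $2^ik$ nodes, which proves the claim for $i+1$.

At phase $J+1$ the claim would give a component with more than $n$ nodes. So the algorithm terminates by phase $J$, with a spanning tree of depth at most $2^J$. It uses at most $3\sum_{j\le J}2^j=O(\tau n/k)$ rounds. ∎

The main result follows at once.

*Proof of Theorem 1.1.* Run $\mathrm{Merge}$ with uniform gossip. This algorithm involves neither $c$ nor $\Phi_c$, and its messages have $O(\log^3N)$ bits besides the rumor.

Given $c\geq 1$, let $F$ join any two nodes that lie in a common $\Phi_c$-good set. By the definition of $\Phi_c$ and Lemma 2.2, condition $(\ast)$ holds with $k=\lceil n/c\rceil$ and $\tau=\Theta(\log N/\Phi_c)$. Lemma 3.2 gives $O(\tau n/k)=O(c\log n/\Phi_c)$ rounds. ∎

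Lemma 3.2 uses no relation between $n$ and $N$ except $n\le N$. It therefore also builds a spanning tree of any connected subgraph of $G$ whose nodes know which of their edges belong to it.

## 4 Rumor Spreading for General Graphs

The nodes compute a common integer $\Delta=\Theta(\sqrt n)$ from their bound on $n$. A node is *heavy* if its degree is at least $\Delta$, and *light* otherwise. Each heavy node *picks* any $\Delta$ of its edges, and each light node picks all of its edges. In a *sweep* of $\Delta$ rounds, every node calls along each edge it picked. A sweep thus performs one exchange over all picked edges.

### 4.1 Computing Sparse Subgraphs

**Lemma 4.1.** *Let $P$ be a set of picked edges, known to their endpoints. Using $\ell=\Theta(\log N)$ sweeps, each node can mark at most $\ell$ of its edges in $P$ so that, w.h.p., the ends of every edge of $P$ are joined by a path of at most $2\ell$ marked edges.*

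*Proof.* Each node draws a random *rank* of $\Theta(\log N)$ bits. W.h.p. the ranks are distinct. Condition on this, so that their order is uniformly random.

In each sweep, a node sends over its edges in $P$ the highest rank it knew when the sweep began. If it learns of higher ranks, it marks one edge that delivered the highest. Let $B_i(v)$ be the ball of radius $i$ around $v$ in $(V,P)$. By induction, after $i$ sweeps $v$ knows the rank of the top-ranked node of $B_i(v)$, and is joined to that node by at most $i$ marked edges.

For an edge $uv\in P$, consider the $\ell+1$ nested balls of radii $0,\dots,\ell$,
$$B_0(u)\subseteq B_1(v)\subseteq B_2(u)\subseteq B_3(v)\subseteq\cdots .$$
If two consecutive balls have the same top-ranked node, then $u$ and $v$ are each joined to it by at most $\ell$ marked edges, as required.

To bound the probability that this fails, list the nodes of the balls in order of first appearance, breaking ties by ID. Let $Y$ count the *records*, the nodes that outrank all their predecessors in the list. In case of failure, each ball contributes a new record, so $Y>\ell$. In a uniformly random order, the $m$-th node is a record with probability $1/m$, independently for different $m$. Hence
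$$\mathbb E\,2^Y\le\prod_{m=1}^n\Big(1+\frac1m\Big)=n+1,\qquad\text{so}\qquad \Pr[Y>\ell]\le(n+1)2^{-\ell}.$$
A union bound over $P$ completes the proof. ∎

If every node cycles through the edges it marked, each marked edge carries a call in every window of $\ell$ rounds. This call rule, which we denote by $R_P$, has delay $2\ell^2$ on $(V,P)$.

### 4.2 Rumor Spreading

Let $E_0$ consist of the edges with two light endpoints. Let $E_1=E\setminus E_0$, and let $Q$ be the set of picked edges of $E_1$. One sweep tells each node which of its edges lie in each of these sets, because light nodes contact all their neighbors. By a *piece* we mean a connected component of the graph formed by the edges of $E_1$ and their endpoints.

After that sweep, the algorithm has three stages.

1. Apply Lemma 4.1 to $Q$ and to $E_0$.
2. Run $\mathrm{Merge}(R_Q)$ inside each piece, using only edges of $E_1$, to obtain a spanning tree of the piece.
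3. Run $\mathrm{Merge}(R^*)$ afresh on $G$. In odd rounds of the rule $R^*$, each node calls its parent from stage 2, if it has one. In even rounds, the nodes follow $R_{E_0}$.

*Proof of Theorem 1.2.* Stage 1 takes $O(\sqrt n\log n)$ rounds. Assume that both applications of Lemma 4.1 succeed.

For stage 2, consider a piece $C$, and let $F$ join its nodes at distance at most $2$ in $Q$. Each node of $C$ is heavy or has a heavy neighbor in $Q$, and a heavy node has at least $\Delta$ neighbors in $Q$. So $(\ast)$ holds in $C$ with $k=\Delta$ and $\tau=4\ell^2$. By Lemma 3.2, w.h.p. the running time in $C$ and the depth $h_C$ of its tree are both $O(\ell^2|C|/\Delta)$.

The nodes can therefore allot a fixed period of $O(\sqrt n\log^2n)$ rounds to this stage. Moreover, since the pieces are disjoint,
$$\sum_C h_C=O(\ell^2n/\Delta)=O(\sqrt n\log^2 n).$$

For stage 3, take any nodes $u$ and $v$. Contract every piece, and choose a shortest path between the images of $u$ and $v$. It has at most $D$ edges, all from $E_0$, and visits each piece at most once. Under $R^*$, an edge of $E_0$ is crossed in any window of $4\ell^2$ rounds. Any node of a piece $C$ reaches any other, along the tree, in any window of $4h_C$ rounds. Thus $R^*$ has delay
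$$\tau=4\ell^2D+4\sum_Ch_C=O\big((D+\sqrt n)\log^2n\big)$$
on the complete graph on $V$. By Lemma 3.2 with $k=n$, stage 3 spreads the rumor and terminates within $O(\tau)$ rounds w.h.p. Since $\mathrm{Merge}$ does not take $\tau$ as an input, the nodes need not know $D$. ∎

## 5 Applications

Both algorithms end with a rooted spanning tree whose depth is at most their running time, and its root serves as a leader. Repeating the last Gather and Announce steps on other data computes the exact sum, minimum or maximum of $\operatorname{polylog} n$-bit inputs.

Spanning tree construction, leader election and these aggregates are thus solved w.h.p. within the bounds of Theorems 1.1 and 1.2, under the same respective assumptions. This recovers the corresponding applications in [8]. We do not revisit its minimum spanning tree application.

## 6 Conclusion

Both rumor spreading bounds of [8] follow from Lemma 3.2. If a call rule has delay $\tau\ge\log N$, polynomially bounded, on a graph whose closed neighborhoods have at least $k$ nodes, then small messages spread the rumor in $O(\tau n/k)$ rounds w.h.p. The nodes need not know that graph, $\tau$ or $k$. Our argument does not address whether the $\sqrt n$ term in Theorem 1.2 is necessary, as [8] conjectures.
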